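# How small can the tasks be in meta-learning for mixed linear regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each task is a linear regression drawn from a mixture with $k$ components, and that tasks are available without limit. How many examples must a task contain for the mixture to be determined? For Gaussian covariates one is enough. We show that for binary covariates the answer is $\Theta(\sqrt{\log k})$, and we locate the leading constant within a factor of two. If the regression vectors are $\Delta$-separated, the answer is of order $\min\{\log(1/\Delta),\sqrt{\log k}\}$, up to an additive $\log\log\log k$. For fixed $\Delta$, we give a spectral algorithm that recovers the mixture in polynomial time from tasks with $O(\log\log\log k)$ examples each. It allows any unknown covariate law with independent sub-Gaussian coordinates, and unknown sub-Gaussian noise. Tasks this small can be neither clustered nor classified.

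## 1 Introduction

A pool of small datasets can reveal structure that is invisible in each of them. Kong, Somani, Song, Kakade and Oh [KSS+20] made this precise for tasks drawn from a mixture of $k$ linear regressions. They recover the mixture from many light tasks together with some heavy tasks of about $\sqrt k$ examples each. Their covariates may follow any isotropic sub-Gaussian law. In particular they may be discrete, as treatment indicators and answers to yes/no questions are.

Discrete covariates raise a question that comes before efficiency: *below what task size does no number of tasks suffice?*

With Gaussian covariates, single examples determine the mixture. With covariates in $\{\pm1\}^3$, even pairs do not. Take the 24 images of $(1,2,3)$ under permutations and even numbers of sign changes, and split them by the parity of the permutation. For any two covariate vectors, some two coordinates are equal in both or opposite in both. Swapping these coordinates, and negating them in the second case, exchanges the two halves and preserves both labels. So these two mixtures of 12 regressions cannot be told apart.

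The natural guess for the threshold is $\log k$, the number of examples needed to assign a noisy task to its component. Kong, Somani, Kakade and Oh [KSKO20] conjectured that tasks of this size are also necessary for polynomial sample complexity. We show that the threshold is unbounded but much smaller than $\log k$, and that the conjecture is false.

Let $t^*(k)$ be the least task size that identifies all mixtures of at most $k$ regressions with uniform $\pm1$ covariates. Let $t^*(k,\Delta)$ be the same quantity for $\Delta$-separated regression vectors in the unit ball. Formal definitions are in Section 2.

**Corollary 1.1** (of Theorems 1–3).

1. *As $k\to\infty$,*
$$\left(\tfrac12-o(1)\right)\sqrt{\log_2k}\;\le\; t^*(k)\;\le\;(1+o(1))\sqrt{\log_2k}.$$
2. *There are absolute constants $c,C>0$ such that, for $k\ge16$ and $\Delta\le1/2$,*
$$c\min\left\{\log\tfrac1\Delta,\sqrt{\log k}\right\}\le t^*(k,\Delta)\le C\min\left\{\log\tfrac1\Delta+\log\log\log k,\sqrt{\log k}\right\}.$$
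3. *If $\log\log k=o(\log\frac1\Delta)$ and $\log\frac1\Delta=o(\sqrt{\log k})$, then $t^*(k,\Delta)=(1+o(1))\log_2\frac1\Delta$.*

In the range of part 3, each additional example per task roughly halves the separation that can be resolved. The bound involving $\log\log\log k$ comes from an algorithm, which runs in polynomial time for fixed $\Delta$.

The square root arises because two indistinguishable mixtures must together have at least as many components as there are Boolean threshold functions of $t$ variables, which is about $2^{t^2}$. The algorithm rests on a dimension-free interpolation lemma for polynomials of low degree in each variable. We combine that lemma with the subspace estimator of [KSS+20] and the recursive compression of [LL22, DK25].

## 2 Problem formulation and notations

We use the model of [KSS+20]. A *meta-parameter* is an unordered list $\theta=\{(w_i,s_i,p_i)\}_{i\in[k]}$. The pairs $(w_i,s_i)\in\mathbb R^d\times[0,\infty)$ are distinct, and the weights $p_i>0$ sum to one. A task of size $t$ has a hidden index $z$ with $\mathbb P[z=i]=p_i$, and consists of the examples
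$$x_j\sim\mathcal P_x,\qquad y_j=\langle w_z,x_j\rangle+\epsilon_j,\qquad j\in[t].$$
Given $z$, all $x_j$ and $\epsilon_j$ are independent. The noise is centered, has variance $s_z^2$, and has a law that depends only on $z$. Different tasks are independent. The goal is to recover $\theta$.

We work under one of two assumptions. The first needs neither independence nor separation.

**Assumption 1.** The support of $\mathcal P_x$ contains a product $S_1\times\dots\times S_d$ of two-element sets.

**Assumption 2.** The coordinates of $x$ are independent, with mean zero and variance one. Each coordinate and each noise variable $X$ satisfies $\mathbb Ee^{uX}\le e^{K^2u^2/2}$ for all real $u$. Moreover $\|w_i\|\le1$ and $\|w_i-w_j\|\ge\Delta$ for $i\ne j$, where $\Delta\in(0,1]$.

Tasks of size $t$ *identify* a class of meta-parameters if distinct members of the class give distinct laws for such a task. Take $\mathcal P_x$ uniform on $\{\pm1\}^d$ and Gaussian noise. Then $t^*(k)$ is the least $t$ that identifies the meta-parameters with at most $k$ components, in every dimension $d$. We define $t^*(k,\Delta)$ in the same way for those that also satisfy Assumption 2 with $K=1$.

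**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\log$ for the natural logarithm, and $p_{\min}=\min_ip_i$. The letter $C$ denotes constants that depend only on $K$ and may change between occurrences. Let $T(t)$ be the number of Boolean threshold functions of $t$ variables. Zuev [Zue89] proved that
$$\log_2T(t)=(1+o(1))\,t^2.\tag{1}$$

Under Assumption 2, the difference $X$ of two independent copies of a coordinate has $\mathbb EX^2=2$ and $\mathbb EX^4\le C$. The Paley–Zygmund and Chebyshev inequalities give $c_0\in(0,1)$ and $L\ge1$, depending only on $K$, with
$$\mathbb P[\,1\le|X|\le L\,]\ge c_0.\tag{2}$$

## 3 Algorithm

The algorithm never decides which component a task came from. It splits each task into two blocks of $r$ examples and one spare example, and has three steps.

**Algorithm 1.**

1. *Lifting.* Turn each block into an unbiased estimate of a tensor $\Phi(w_z)$. Its entries are the rescaled monomials in $w_z$ of degree at most $q$ in each coordinate.
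2. *Subspace estimation.* Estimate the span of $\Phi(w_1),\dots,\Phi(w_k)$, one coordinate at a time.
3. *Diagonalization.* Inside this span, use the spare examples to form matrices whose eigenvalues are the unknown parameters.

### 3.1 Intuitions behind the algorithm design

**Lifting.** Multiplying the estimates $y_jx_j$ from $r$ examples gives moments of $w_z$ of degree $r$. One can do exponentially better. A linear combination of examples from one task is again an example from that task. With geometric coefficients, each coordinate of the combined covariate takes exponentially many values in $r$, even if the original coordinate is binary. This gives access to degree $q=e^{\Omega(r)}$ in every coordinate at once.

Low degree in each coordinate turns out to be enough. Entries of a regression vector smaller than $1/\sqrt{\log k}$ can be treated together. The larger entries fall into $O(\log\log k)$ dyadic scales, and each scale costs degree $\mathrm{poly}(1/\Delta)$. So $q=\mathrm{poly}(1/\Delta)\log\log k$ makes the lifted vectors linearly independent and, for fixed $\Delta$, polynomially conditioned. This holds however dependent the $w_i$ are.

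**Subspace estimation.** The tensor $\Phi(w)$ has $(q+1)^d$ entries, but it is a tensor product over coordinates, and only $k$ such products matter. We append one coordinate and immediately project back to $k$ dimensions.

**Diagonalization.** Once the components are linearly independent, whitening and one eigendecomposition recover them.

## 4 Main results

Proofs are in Appendices A–D.

### 4.1 Identifiability

**Theorem 1** (Sufficient task size). *Let the noise be Gaussian, with $s_i=0$ allowed.*

*(a) Under Assumption 1, if $T(t)>2k$, then tasks of size $t$ identify the meta-parameters with at most $k$ components.*

*(b) Tasks of size $t\ge\log_2\frac1\Delta+\frac12\log_2\log(2k)+C$ identify the meta-parameters with at most $k$ components that satisfy Assumption 2.*

**Theorem 2** (Necessary task size). *For integers $t,B\ge1$, put*
$$d_0=(B+1)t,\qquad R=\lceil16\,d_0\,2^{(1+1/B)t}\rceil.$$
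*For every $d\ge d_0$ there are disjoint sets $W,W'$ in the unit ball of $\mathbb R^d$ with the following properties.*

- *$1\le|W|=|W'|\le R^{d_0}/2$.*
- *Distinct points of $W\cup W'$ are at distance at least $1/(R\sqrt{d_0})$.*
- *The uniform mixtures on $W$ and $W'$ give the same law for a task of size $t$, for every $\mathcal P_x$ on $\{\pm1\}^d$ and every common noise law.*

**Remark 4.1** (Dependence on $k$). For uniform $\pm1$ covariates and Gaussian noise, the smallest pair of indistinguishable mixtures has between $2^{(1-o(1))t^2}$ and $2^{(4+o(1))t^2}$ components. The obstruction persists with equal weights, no noise, and a known covariate law.

**Remark 4.2** (Role of the product support). Isotropy and bounded fourth moments cannot replace our assumptions. There are 4-wise independent $\pm1$ covariates for which $\Omega(\log k/\log\log k)$ examples per task are necessary, even with $\Delta=1/2$. See Appendix B.

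### 4.2 Meta-learning

**Theorem 3** (Meta-learning). *Suppose Assumption 2 holds, $k\ge2$, and $\varepsilon,\delta\in(0,1)$. Let every task have*
$$t\;\ge\;C\left(\log\tfrac2\Delta+\log\log\log(16k)\right)$$
*examples. Given $k$, $K$, $\Delta$ and $p_{\min}$, Algorithm 1 uses*
$$k^{(2/\Delta)^C}\cdot\mathrm{poly}(d,1/p_{\min},1/\varepsilon,1/\delta)$$
*tasks and arithmetic operations. With probability at least $1-\delta$, after relabeling, its output satisfies*
$$\|\hat w_i-w_i\|\le\varepsilon,\qquad|\hat s_i^2-s_i^2|\le\varepsilon,\qquad|\hat p_i-p_i|\le\varepsilon\qquad\text{for all }i\in[k].$$

**Remark 4.3** (Below the classification threshold). With Gaussian noise of constant variance, a label carries $O(1)$ bits about $z$. For fixed $\Delta$ and equal weights, the tasks in Theorem 3 therefore cannot be classified even when $\theta$ is known. The theorem covers Gaussian covariates with component-dependent Gaussian noise, which is the setting of the conjecture in [KSKO20].

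**Remark 4.4** (Dependence on $\Delta$). By Theorem 2, the term $\log(1/\Delta)$ is necessary whenever $\Delta\ge2^{-\sqrt{\log k}}$. The running time is polynomial only for fixed $\Delta$ and $K$, and we have not optimized its exponent.

## 5 Details of the algorithm and the analyses

Let $J\ge0$ be the least integer with $4^J\ge\log k$. Put $\Lambda=2^J$, so that $\log k\le\Lambda^2\le4\log k$. Set
$$H=2\log\tfrac5\Delta+83,\qquad b=4+\left\lceil\tfrac{1024H}{\Delta^2}\right\rceil,\qquad q=b(J+1)+2.$$
For $m\ge1$ let $r_m=\lceil(4/c_0)\log(m+1)\rceil$. The block size is $r=r_q$. Put $\varrho=1/(4L)$, and fix an integer $\beta=\beta(K)\ge1$ such that
$$\delta_m:=(m+1)^{-\beta}\le\varrho^{r_m}/2\qquad\text{for all }m\ge1.$$

### 5.1 Lifting

From a block $(x_j,y_j)_{j\in[r]}$, form
$$\xi^{(0)}=\sum_{j=1}^r\varrho^jx_j,\qquad Y=\sum_{j=1}^r\varrho^jy_j.$$
Form independent copies $\xi^{(1)},\dots,\xi^{(q)}$ of $\xi^{(0)}$ from the covariates of $q$ other tasks, which are used nowhere else. These copies take the place of knowing $\mathcal P_x$.

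For $\ell\in[d]$ and $m\in[q]$, let $\mathcal E_{\ell,m}$ be the event that $\xi^{(0)}_\ell,\dots,\xi^{(m)}_\ell$ are pairwise more than $\delta_m$ apart. On this event put
$$\psi_{\ell,m}=\prod_{i=1}^m\frac{\delta_m}{2(\xi^{(0)}_\ell-\xi^{(i)}_\ell)},$$
and off it put $\psi_{\ell,m}=0$. Let $\psi_{\ell,0}=1$. The lifted block is the vector $Z$ with entries
$$Z_\alpha=\frac{(\Lambda Y)^{|\alpha|}}{|\alpha|!}\prod_{\ell=1}^d\psi_{\ell,\alpha_\ell},\qquad\alpha\in\{0,\dots,q\}^d,\quad|\alpha|=\sum_\ell\alpha_\ell.$$
It is never written down in full.

**Lemma 5.1** (Estimating the lift). *Let $\mu=\beta+4$. There are numbers $\gamma_{\ell,m}$, not depending on $\theta$, with*
$$\gamma_{\ell,0}=1,\qquad\gamma_{\ell,m}\ge\Lambda^m(m+1)^{-(\mu-1)m},\tag{3}$$
*such that $\mathbb E[Z\mid z]=\Phi(w_z)$, where*
$$\Phi(w)=\bigotimes_{\ell=1}^d\phi_\ell(w_\ell),\qquad\phi_\ell(u)=(\gamma_{\ell,m}u^m)_{m=0}^q.$$
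*Moreover $\mathbb E[\langle U,Z\rangle^2\mid z]\le V:=k^C$ for every unit vector $U$. In particular $\|\Phi(w_i)\|^2\le V$.*

**Lemma 5.2** (Conditioning of the lift). *For any $\Delta$-separated set of at most $k$ points $w_i$ in the unit ball, the matrix with columns $\Phi(w_i)$ has full column rank and smallest singular value at least $\sigma:=k^{-(2/\Delta)^C}$.*

### 5.2 Subspace estimation

Let $Z^{\le\ell}$ and $\Phi^{\le\ell}$ be the subvectors indexed by those $\alpha$ supported on $[\ell]$. Start with the $1\times1$ matrix $Q_0=1$. For $\ell=1,\dots,d$, do the following.

1. Take $n$ fresh tasks. From the two blocks of each, compute $v=(Q_{\ell-1}\otimes I)Z^{\le\ell}$ and $v'=(Q_{\ell-1}\otimes I)Z'^{\le\ell}$.
2. Let $\hat M$ be the average of $(vv'^\top+v'v^\top)/2$.
3. Let the columns of $U_\ell$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\hat M$, or for all of them if there are fewer than $k$. Set $Q_\ell=U_\ell^\top(Q_{\ell-1}\otimes I)$.

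Return $Q=Q_d$.

**Lemma 5.3** (Learning the subspace). *For some $n=\mathrm{poly}(d,k,q,V,1/\sigma,1/p_{\min},1/\delta)$, with probability at least $1-\delta/3$, the matrix $A=[Q\Phi(w_1),\dots,Q\Phi(w_k)]$ is $k\times k$ and has smallest singular value at least $\sigma/2$.*

**Time complexity.** Let $\Psi^{\ell,s}$ have entries $\mathbf 1\{|\alpha|=s\}\prod_{j\le\ell}\psi_{j,\alpha_j}$, for $\alpha\in\{0,\dots,q\}^\ell$. Then $Z^{\le\ell}=\sum_{s\le q\ell}(\Lambda Y)^s\Psi^{\ell,s}/s!$, and
$$(Q_{\ell-1}\otimes I)\Psi^{\ell,s}=\sum_{m=0}^{\min\{q,s\}}\psi_{\ell,m}\,(Q_{\ell-1}\Psi^{\ell-1,s-m})\otimes e_m,$$
where the $e_m$ are the standard basis vectors. Multiplying by $U_\ell^\top$ gives $Q_\ell\Psi^{\ell,s}$. This recursion computes $v$, $v'$ and $QZ$ in $\mathrm{poly}(d,k,q)$ operations per task.

### 5.3 Diagonalization

For a fresh task let $v=QZ$ and $v'=QZ'$, and let $(x,y)$ be the spare example. Estimate the following moments by averages over $n$ tasks, symmetrizing the matrices:
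$$\bar v=\mathbb Ev,\qquad M=\mathbb E[vv'^\top],\qquad M_0=\mathbb E[y^2vv'^\top],\qquad M_\ell=\mathbb E[yx_\ell\,vv'^\top]\quad(\ell\in[d]).$$
Put $\hat N_\ell=\hat M^{-1/2}\hat M_\ell\hat M^{-1/2}$. Draw $g\sim\mathcal N(0,I_d)$, and let $\hat o_1,\dots,\hat o_k$ be orthonormal eigenvectors of $\sum_{\ell=1}^dg_\ell\hat N_\ell$. Output
$$\hat w_{i,\ell}=\hat o_i^\top\hat N_\ell\hat o_i,\qquad\hat s_i^2=\hat o_i^\top\hat N_0\hat o_i-\|\hat w_i\|^2,\qquad\hat p_i=(\hat o_i^\top\hat M^{-1/2}\hat{\bar v})^2.$$

**Lemma 5.4** (Parameter estimation). *Suppose the conclusion of Lemma 5.3 holds. For some $n=C\cdot\mathrm{poly}(d,k,V,1/\sigma,1/p_{\min},1/\Delta,1/\varepsilon,1/\delta)$, the output has the accuracy stated in Theorem 3 with probability at least $1-2\delta/3$.*

## 6 Related Work

| Reference | Covariates | Examples per task | Time | Output |
|---|---|---|---|---|
| [KSS+20] | sub-Gaussian | $\tilde O(\sqrt k)$ | polynomial | parameters |
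| [KSKO20] | Gaussian | logarithmic | quasi-polynomial | parameters |
| [JSK+23] | hypercontractive | $\tilde O(\sqrt k)$ | polynomial | list |
| [DKK+25] | certifiably bounded moments | $k^\gamma$, fixed $\gamma>0$ | polynomial | list |
| [DK25], [CQW26] | Gaussian | $1$ | polynomial | density |
| Theorem 3 | independent sub-Gaussian | $O(\log\log\log k)$ | polynomial | parameters |

*Table 1: Size of the largest tasks required, for equal weights and constant separation and noise level. Several of these results also allow corrupted tasks or component-dependent covariates, which we do not.*

**Mixed linear regression.** Diakonikolas and Kane [DK25] and Cao, Qi and Wang [CQW26] learn the density from single examples when the covariates are Gaussian and the noise is Gaussian with a common variance. The latter also recover the regression vectors exactly when there is no noise. By Theorem 2, that recovery guarantee cannot extend to binary covariates with any bounded task size.

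Section 5.2 adapts the recursive projections of Liu and Li [LL22] and of [DK25]. Running the recursion over coordinates produces a tensor train [Ose11], a format also used in [CQW26]. Section 5.3 is standard simultaneous diagonalization, as in [AHK12]. The new ingredients are Lemmas 5.1 and 5.2. The multivariate Vandermonde bounds of [KNS21] are related to Lemma 5.2, but they assume separation in the maximum norm and depend on the dimension.

**Identifiability.** Hennig [Hen00] showed that mixtures of regressions can fail to be identifiable when the covariates lie on few hyperplanes; see also [GL08]. Botosaru and Powell [BP26] give support conditions under which short panels identify moments of random coefficients. For mixtures of arbitrary distributions, the sharp group size is $2k-1$ [VS19]. We know of no earlier determination of how the threshold grows with $k$ for binary covariates.

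**Tomography and sparse polynomials.** The sets in Theorem 2 are switching components in the sense of discrete tomography. We obtain them by the pigeonhole method that Alpers and Larman [AL15] used for X-rays along lines. The proof of Theorem 1(a) borrows two devices from algebraic complexity: a hybrid argument, as in [KI04], and bounding the number of terms by the number of vertices of a Newton polytope, as in [BSV20].

## 7 Discussion

With binary covariates, more tasks can make up for smaller tasks only down to a floor. That floor lies well below the size at which an individual task can be classified. Three questions remain.

The first is the constant in $t^*(k)\asymp\sqrt{\log_2k}$, which we have confined to $[1/2,1]$.

The second is whether the term $\log\log\log k$ is needed. Our bounds match up to constants when $\Delta\le1/\log\log k$. For fixed $\Delta$ we do not know whether $t^*(k,\Delta)$ is bounded.

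The third concerns dependent covariates. Our upper bounds do not cover every isotropic sub-Gaussian law. Remark 4.2 shows that an extension would have to use more than fourth moments.

# Appendix

## A Proof of Theorem 1

**Lemma A.1.** *Suppose that two distinct meta-parameters, each with at most $k$ components and Gaussian noise, give the same law for tasks of size $t$. Then there is a nonzero signed measure $\nu$, supported on their at most $2k$ regression vectors, such that*
$$f(\xi)=\sum_w\nu(w)e^{\langle w,\xi\rangle}$$
*vanishes on $\mathrm{span}\{x_1,\dots,x_t\}$ for all $x_1,\dots,x_t\in\mathrm{supp}\,\mathcal P_x$. Consequently every fiber of $w\mapsto(\langle w,x_j\rangle)_{j\in[t]}$ has $\nu$-mass zero.*

*Proof.* Given the covariates, the moment generating function of the labels at $\lambda\in\mathbb R^t$ is
$$\sum_ip_i\exp\left(\langle w_i,\xi\rangle+s_i^2\|\lambda\|^2/2\right),\qquad\xi=\sum_j\lambda_jx_j.$$
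The two meta-parameters give the same value for almost all covariates. By continuity they do so for all covariates in the support.

Let $\nu_s$ be the difference of their mixing measures at noise level $s$, and let $f_s$ be the associated exponential sum. For $\lambda\ne0$,
$$\sum_se^{s^2\tau^2\|\lambda\|^2/2}f_s(\tau\xi)=0\qquad\text{for all }\tau\in\mathbb R.$$
Each function $\tau\mapsto f_s(\tau\xi)$ is either identically zero or asymptotic to $ce^{a\tau}$ as $\tau\to\infty$, with $c\ne0$. The largest $s$ of the second kind would dominate the sum, so there is none. Take for $\nu$ any nonzero $\nu_s$. The last claim follows from the linear independence of distinct exponentials in $\lambda$. ∎

*Proof of Theorem 1(a).* We show that the measure $\nu$ of Lemma A.1 has at least $T(t)$ atoms. For $0\le m\le d$, consider the following statement.

> $(H_m)$: $f(\xi)=0$ whenever $\xi_1,\dots,\xi_m$ are arbitrary and $\xi_\ell=\langle\lambda,c_\ell\rangle$ for all $\ell>m$, with $\lambda\in\mathbb R^t$ and $c_\ell\in S_\ell^t$.

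Statement $(H_0)$ holds by Lemma A.1 and Assumption 1. Statement $(H_d)$ fails because $\nu\ne0$. Let $m$ be the first index at which it fails. Fix $\xi_1,\dots,\xi_{m-1}$ and $c_{m+1},\dots,c_d$ from a counterexample, and define
$$g(\lambda,\zeta)=f\big(\xi_1,\dots,\xi_{m-1},\zeta,\langle\lambda,c_{m+1}\rangle,\dots,\langle\lambda,c_d\rangle\big).$$
Then $g$ is not identically zero on $\mathbb R^{t+1}$. By $(H_{m-1})$, it vanishes on each of the $2^t$ linear hyperplanes
$$\zeta=\langle\lambda,c\rangle,\qquad c\in S_m^t.\tag{4}$$
The chambers of this arrangement correspond to the sign patterns of $c\mapsto\zeta-\langle\lambda,c\rangle$. These are the threshold functions on $S_m^t\cong\{0,1\}^t$, so there are $T(t)$ chambers.

After merging equal exponents, write $g(\eta)=\sum_{v\in\mathcal V}a_ve^{\langle v,\eta\rangle}$, where all $a_v\ne0$ and $1\le|\mathcal V|\le|\mathrm{supp}\,\nu|$. Let $\mathcal C_v$ be the convex cone of those $\eta$ for which $v$ is the unique maximizer of $\langle\cdot,\eta\rangle$ on $\mathcal V$.

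If $\eta\in\mathcal C_v$, then $g(\tau\eta)\ne0$ for large $\tau$, so $\eta$ lies on none of the hyperplanes (4). Being convex, $\mathcal C_v$ therefore meets at most one chamber. The cones together are dense, so every chamber meets one of them. Hence $2k\ge|\mathcal V|\ge T(t)$, contrary to the hypothesis. ∎

*Proof of Theorem 1(b).* Take $\nu$ from Lemma A.1, and let $w$ be an atom of largest norm. Put $n=t-2$ and $h=1/(2^n-1)$. By (2), coordinate $\ell$ has two support points at some distance $g_\ell\in[1,L]$.

Consider the grid of vectors $\xi$ with $\xi_\ell\in hg_\ell\{-(2^n-1),\dots,2^n-1\}$. Each of them can be written as
$$\xi=h\sum_{j=1}^n2^{j-1}(x_j-x_0),\qquad x_0,\dots,x_n\in\mathrm{supp}\,\mathcal P_x.$$
Indeed, choose $x_{0,\ell}$ according to the sign of $\xi_\ell$, and the $x_{j,\ell}$ according to the binary digits of $|\xi_\ell|/(hg_\ell)$.

Round the coordinates of $w$ independently and without bias to adjacent grid values, obtaining $\xi$. Let $w'$ be another atom and put $v=w-w'$. Maximality of $\|w\|$ gives $\langle w,v\rangle\ge\|v\|^2/2$. By Hoeffding's inequality,
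$$\mathbb P[\langle\xi,v\rangle\le0]\le\exp\left(-\frac{\|v\|^2}{2h^2L^2}\right).$$
The hypothesis on $t$ ensures $2^n-1\ge L\sqrt{8\log(2k)}/\Delta$. So this probability is at most $1/(2k)$ when $\|v\|\ge\Delta/2$.

There are at most $2k-1$ other atoms. Hence some $x_0,\dots,x_n$ distinguish $w$ from all atoms at distance at least $\Delta/2$. The open ball of radius $\Delta/2$ around $w$ contains at most one vector from each meta-parameter, and so at most one atom besides $w$. By isotropy, one more support point distinguishes that atom from $w$. The resulting fiber has mass $\nu(w)\ne0$, which contradicts Lemma A.1. ∎

## B Proof of Theorem 2

**Lemma B.1.** *Let $S,\mathcal X\subset\mathbb R^d$ be finite, and suppose that $\langle x,\cdot\rangle$ takes at most $m$ values on $S$ for each $x\in\mathcal X$. If*
$$|S|>(m|\mathcal X|)^t\log_2(|S|+1),$$
*then there are disjoint nonempty $W,W'\subset S$ of equal size whose images under $w\mapsto(\langle w,x_j\rangle)_{j\in[t]}$ agree as multisets, for all $x_1,\dots,x_t\in\mathcal X$.*

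*Proof.* For each subset of $S$, record its number of points in each fiber of each of the $|\mathcal X|^t$ maps. There are at most $(|S|+1)^{(m|\mathcal X|)^t}<2^{|S|}$ possible records, so two distinct subsets share one. Delete their common points. The records remain equal, so the remaining sets have equal size, and both are nonempty. ∎

*Proof of Theorem 2.* Take $S=\{0,\dots,R-1\}^{d_0}$, $\mathcal X=\{\pm1\}^{d_0}$ and $m=d_0R$. With $n=Bt$, the hypothesis of Lemma B.1 reads
$$R^n>2^{d_0t}\,d_0^t\,\log_2(R^{d_0}+1).$$
By the choice of $R$, we have $R^n\ge16^nd_0^t2^{d_0t}$. Also $d_0\le2n$ and $R\le32n4^n\le2^{3n+4}$. Hence
$$\log_2(R^{d_0}+1)\le6n^2+8n+1<16^n,$$
and the lemma applies. Divide the resulting points by $R\sqrt{d_0}$ and pad them with zeros. Given any covariates, the noiseless labels have the same law under both mixtures. Adding independent noise with a common law preserves this. ∎

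*Proof of Remark 4.2.* Put $d=\lfloor\log_2k\rfloor$. Let $\mathcal X$ be the support of a 4-wise independent uniform law on $\{\pm1\}^d$ with $|\mathcal X|=O(d^2)$ [ABI86]. The Gilbert–Varshamov bound gives $S\subset\{0,1\}^d$ with $2^{\Omega(d)}$ points at pairwise Hamming distance at least $d/4$. Lemma B.1 applies with $m=d+1$ and $t=\Omega(d/\log d)$. Dividing by $\sqrt d$ gives $1/2$-separated points in the unit ball. ∎

## C Proof of Theorem 3

Since $q=O(\Delta^{-3}\log\log(16k))$, the task size $2r+1\le C\log(q+1)$ is within the stated bound. Lemmas 5.3 and 5.4 give the accuracy and the failure probability. Counting the auxiliary tasks, the algorithm uses at most $(d+1)(2q+1)n$ tasks. The bounds on $V$ and $\sigma$ in Lemmas 5.1 and 5.2, together with the recursion in Section 5.2, give the stated cost. It remains to prove the four lemmas.

### C.1 Proof of Lemma 5.1

**Separation.** We first show that $\mathbb P[\mathcal E_{\ell,m}]\ge1/2$. The difference of two copies of $\xi^{(0)}_\ell$ is $\sum_j\varrho^jX_j$, where the $X_j$ are independent, symmetric and satisfy (2). Let
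$$G=\{j\le r_m:1\le|X_j|\le L\}.$$
Condition on all $|X_j|$ and on the signs outside $G$. Two sign patterns on $G$ that first differ at $j$ give sums at distance at least
$$2\varrho^j\left(1-\frac{L\varrho}{1-\varrho}\right)\ge\tfrac43\varrho^{r_m}>2\delta_m.$$
So at most one pattern gives a sum in $[-\delta_m,\delta_m]$. The probability of that interval is therefore at most
$$\mathbb E\,2^{-|G|}\le(1-c_0/2)^{r_m}\le(m+1)^{-2}.$$
A union bound over the $\binom{m+1}2$ pairs proves the claim.

**Mean.** For distinct reals $u_0,\dots,u_m$, Lagrange interpolation gives
$$\sum_{i=0}^m\frac{u_i^j}{\prod_{i'\ne i}(u_i-u_{i'})}=\mathbf 1\{j=m\},\qquad0\le j\le m.$$
The copies are exchangeable and $\mathcal E_{\ell,m}$ is symmetric in them. Hence, for $m\ge1$ and $0\le j\le m$,
$$\mathbb E\left[\psi_{\ell,m}\,(\xi_\ell^{(0)})^j\right]=\mathbf 1\{j=m\}\,\frac{(\delta_m/2)^m\,\mathbb P[\mathcal E_{\ell,m}]}{m+1}.\tag{5}$$

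Condition on $z$ and write $w=w_z$. Then $Y=\sum_\ell w_\ell\xi_\ell^{(0)}+\bar\epsilon$, where $\bar\epsilon$ is independent of all covariates. Expand $Y^{|\alpha|}$ by the multinomial theorem. By (5) and independence across coordinates, a term contributes to $\mathbb EZ_\alpha$ only if each $\xi_\ell^{(0)}$ has exponent at least $\alpha_\ell$. The total degree is $|\alpha|$, so these exponents equal $\alpha_\ell$ and the noise does not appear. This gives the stated mean, with
$$\gamma_{\ell,m}=\frac{\Lambda^m(\delta_m/2)^m\,\mathbb P[\mathcal E_{\ell,m}]}{(m+1)!}\qquad(m\ge1).$$
Inequality (3) follows from $(m+1)!\le(m+1)^m$ and $2^{m+1}\le(m+1)^{2m}$.

**Second moment.** The vectors $\psi_\ell=(\psi_{\ell,m})_{m\ge1}$ are independent. They are centered by (5), and have norm at most one because $|\psi_{\ell,m}|\le2^{-m}$. The usual induction for Bonami's inequality gives
$$\Big\|\sum_\alpha U_\alpha\prod_\ell\psi_{\ell,\alpha_\ell}\Big\|_{L_4}^2\le\sum_\alpha4^{|\mathrm{supp}\,\alpha|}U_\alpha^2.\tag{6}$$
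To see this, write the sum as $F=F_0+\langle F',\psi_d\rangle$, with $(F_0,F')$ independent of $\psi_d$. Then
$$\mathbb EF^4\le\mathbb E\left[F_0^4+6F_0^2\|F'\|^2+4|F_0|\|F'\|^3+\|F'\|^4\right]\le\mathbb E\left(F_0^2+4\|F'\|^2\right)^2.$$
So $\|F\|_{L_4}^2\le\|F_0\|_{L_4}^2+4\sum_m\|F'_m\|_{L_4}^2$, and (6) follows by induction on $d$.

Given $z$, the variable $Y$ is sub-Gaussian with parameter at most $K$, so $\|Y^s\|_{L_4}\le(C\sqrt s)^s$. Split $\langle U,Z\rangle$ according to $s=|\alpha|$, and apply Hölder's inequality and (6):
$$\|\langle U,Z\rangle\|_{L_2}\le\sum_{s\ge0}\frac{(2\Lambda)^s\|Y^s\|_{L_4}}{s!}\le\sum_{s\ge0}\frac{(C\Lambda)^s}{\sqrt{s!}}\le\sqrt2\,e^{C^2\Lambda^2}.$$
The last step is Cauchy–Schwarz with weights $2^{-s}$. Since $\Lambda^2\le4\log k$, the lemma follows. ∎

### C.2 Proof of Lemma 5.2

We construct one polynomial for each point, and show that the matrix of their values is diagonally dominant after rescaling its columns.

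**Step 1: one coordinate.** For $a,u\in[-1,1]$, define
$$\kappa(a,u)=\prod_{j=0}^J(1+4^jau),\qquad N(u)=\sqrt{\kappa(u,u)},\qquad\rho(a,u)=\frac{\kappa(a,u)}{N(a)N(u)}.$$
The $j$-th factor $\rho_j$ of $\rho$ satisfies
$$1-\rho_j^2=\frac{4^j(a-u)^2}{(1+4^ja^2)(1+4^ju^2)}\ge0.$$
Put $D(a,u)=(a-u)^2/\max\{a^2,u^2,\Lambda^{-2}\}$. Choose $j\in\{0,\dots,J\}$ with $\frac12<2^j\max\{|a|,|u|,\Lambda^{-1}\}\le1$. Then $1-\rho_j^2\ge D(a,u)/16$, so
$$|\rho(a,u)|\le e^{-D(a,u)/32}.\tag{7}$$

Next let $\bar u=\max\{|u|,\Lambda^{-1}\}$. If $|a|>\bar u$, choose $j$ with $\frac12<2^j\sqrt{|a|\bar u}\le1$. Then
$$|\rho_j|\le\frac1{2^j|a|}+2^j\bar u\le3\sqrt{\bar u/|a|}.$$
Hence
$$\rho(a,u)^4\le81\,\bar u^2/a^2,\tag{8}$$
which also holds trivially when $0<|a|\le\bar u$.

Define a polynomial of degree at most $q$ and a weight by
$$f_a(u)=\frac{\kappa(a,u)^b}{N(a)^b}\cdot\begin{cases}\Lambda^2u^2,&|a|\ge1/\Lambda,\\1,&|a|<1/\Lambda,\end{cases}\qquad\quad\omega(u)=N(u)^b\max\{1,\Lambda^2u^2\}\ge1.$$
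Let $g_a(u)=f_a(u)/\omega(u)$, so that $g_a(a)=1$. Combining (7), (8) and the identity $\bar u^2\min\{1,\Lambda^2u^2\}=u^2$ gives
$$|g_a(u)|\le e^{-(b-4)D(a,u)/32}\cdot\begin{cases}1&\text{always},\\81u^2/a^2&\text{if }|a|\ge1/\Lambda.\end{cases}\tag{9}$$

**Step 2: diagonal dominance.** For points $w,u$ of the separated set, put $E(w,u)=\prod_\ell g_{w_\ell}(u_\ell)$. Then $E(u,u)=1$. We claim that
$$\sum_{w\ne u}|E(w,u)|\le\tfrac12\qquad\text{for every }u.\tag{10}$$

Fix $u$. For $w\ne u$ let
$$D(w)=\sum_\ell D(w_\ell,u_\ell)\ge\Delta^2,\qquad h(w)=\lceil16D(w)/\Delta^2\rceil\ge16.$$
Then $D(w)\ge h(w)\Delta^2/32$. By the choice of $b$, the exponential factors in (9) multiply to at most $e^{-Hh(w)}$. In particular, since $k\le e^{\Lambda^2}$, the points with $h(w)>\Lambda^2$ contribute at most $ke^{-H\Lambda^2}\le1/4$ to (10).

Now fix $h\le\Lambda^2$. Group the points with $h(w)=h$ according to the set
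$$I(w)=\{\ell:|w_\ell|\ge h^{-1/2}\}.$$
Define $I(u)$ in the same way. Each of these sets has at most $h$ elements. Outside $I(w)\cup I(u)$, the denominator in $D(w_\ell,u_\ell)$ is at most $1/h$. Therefore
$$\sum_{\ell\notin I(w)\cup I(u)}(w_\ell-u_\ell)^2\le D(w)/h\le\Delta^2/16.$$

Two points in the group with $I(w)=I$ are thus within $\Delta/2$ of each other outside $I\cup I(u)$. So they are at least $\Delta/2$ apart on $I\cup I(u)$, which has at most $2h$ coordinates. By the volume bound for packings of the unit ball, the group has at most $(1+4/\Delta)^{2h}\le(5/\Delta)^{2h}$ points.

Since $h^{-1/2}\ge1/\Lambda$, the second case of (9) applies on $I$. Each point of the group therefore contributes at most $e^{-Hh}\prod_{\ell\in I}(81hu_\ell^2)$. Finally,
$$\sum_{I\subseteq[d]}\prod_{\ell\in I}(81hu_\ell^2)=\prod_\ell(1+81hu_\ell^2)\le e^{81h}.$$
So the points with $h(w)=h$ contribute at most $(5/\Delta)^{2h}e^{(81-H)h}=e^{-2h}$. Summing over $h\ge16$ proves (10).

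**Step 3: size of the coefficients.** Write $f_a(u)=\langle F_{\ell,a},\phi_\ell(u)\rangle$ and $\zeta=\Lambda|a|$. Put $\Gamma=(64b)^\mu e^{2\mu^2}$. We claim that
$$\|F_{\ell,a}\|\le e^{\Gamma^2\zeta^2}.\tag{11}$$

This is clear for $a=0$. Otherwise write $\kappa(a,u)^b=\sum_mc_mu^m$, with constant term $1$. We use $\log(1+x)\le\mu x^{1/\mu}$ and $\sum_{i\ge0}4^{-i/\mu}\le2\mu$. For every $X>0$, these give
$$|c_m|\left(\frac X{\Lambda\zeta}\right)^m\le\prod_{i=0}^J(1+4^{-i}X)^b\le\exp(2b\mu^2X^{1/\mu}).$$
For $m\ge1$, the choice $X=(m/b)^\mu$ yields
$$|c_m|\le(\Lambda\zeta\Gamma)^m(64m)^{-\mu m}.$$

For $m\ge1$, both $(m+1)^m$ and $(m+3)^{m+2}$ are at most $(64m)^m$. So (3) gives
$$\max\left\{\frac{|c_m|}{\gamma_{\ell,m}},\ \frac{\Lambda^2|c_m|}{\gamma_{\ell,m+2}}\right\}\le\frac{(\Gamma\zeta)^m}{m!}.$$
For $m=0$, the first ratio is $1$ and the second is at most $9^\mu$. Recall that $N(a)\ge1$. If $\zeta<1$, then $\|F_{\ell,a}\|^2\le e^{\Gamma^2\zeta^2}$. If $\zeta\ge1$, then $\|F_{\ell,a}\|^2\le81^\mu e^{\Gamma^2\zeta^2}\le e^{2\Gamma^2\zeta^2}$. This proves (11).

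**Step 4: conclusion.** Put $F_i=\bigotimes_\ell F_{\ell,w_{i,\ell}}$ and $\Omega_j=\prod_\ell\omega(w_{j,\ell})\ge1$. Then
$$\langle F_i,\Phi(w_j)\rangle=E(w_i,w_j)\,\Omega_j,\qquad\|F_i\|\le e^{\Gamma^2\Lambda^2}\le k^{4\Gamma^2}.$$
For any coefficient vector $\lambda$, inequality (10) gives
$$k^{1+4\Gamma^2}\Big\|\sum_j\lambda_j\Phi(w_j)\Big\|\ge\sum_i\Big|\sum_jE(w_i,w_j)\Omega_j\lambda_j\Big|\ge\frac12\sum_j\Omega_j|\lambda_j|\ge\frac12\|\lambda\|.$$
Since $\Gamma\le(2/\Delta)^C$, the lemma follows. ∎

### C.3 Proof of Lemma 5.3

Each $Q_\ell$ has at most $k$ rows, and they are orthonormal. Condition on $Q_{\ell-1}$, and put $v_i=(Q_{\ell-1}\otimes I)\Phi^{\le\ell}(w_i)$. The two blocks are independent given $z$, so
$$\mathbb E\hat M=M:=\sum_ip_iv_iv_i^\top.$$
By Lemma 5.1, $\mathbb E[\|v\|^2\mid z]\le k(q+1)V$. Hence $\mathbb E\|\hat M-M\|_F^2\le(k(q+1)V)^2/n$. Choose
$$\eta=\frac{p_{\min}\sigma^2}{8kdV},\qquad n\ge\frac{3d\,(k(q+1)V)^2}{\delta\eta^2}.$$
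By Markov's inequality, $\|\hat M-M\|\le\eta$ at all $d$ steps with probability at least $1-\delta/3$.

On this event, the $(k+1)$-st eigenvalue of $\hat M$, if there is one, is at most $\eta$, because $M$ has rank at most $k$. So $e^\top Me\le2\eta$ for every unit vector $e$ orthogonal to the columns of $U_\ell$. It follows that
$$\|v_i\|^2-\|U_\ell^\top v_i\|^2\le2\eta/p_{\min}.$$

Fix $i$, and let $\pi_\ell=\|Q_\ell\Phi^{\le\ell}(w_i)\|^2/\|\Phi^{\le\ell}(w_i)\|^2$, so that $\pi_0=1$. The product structure gives $\|v_i\|^2=\pi_{\ell-1}\|\Phi^{\le\ell}(w_i)\|^2$. Also $\|\Phi^{\le\ell}(w_i)\|\ge1$, since its entry at $\alpha=0$ is $1$. Thus $\pi_\ell\ge\pi_{\ell-1}-2\eta/p_{\min}$, and
$$\|(I-Q^\top Q)\Phi(w_i)\|^2=(1-\pi_d)\|\Phi(w_i)\|^2\le\frac{2d\eta V}{p_{\min}}=\frac{\sigma^2}{4k}.$$
So the projection changes the matrix of Lemma 5.2 by at most $\sigma/2$ in norm. Hence $\|A\lambda\|\ge\sigma\|\lambda\|/2$ for all $\lambda\in\mathbb R^k$. In particular $A$ has exactly $k$ rows. ∎

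### C.4 Proof of Lemma 5.4

Let $P=\mathrm{diag}(p)$. We have $\mathbb E[yx\mid z]=w_z$ and $\mathbb E[y^2\mid z]=\|w_z\|^2+s_z^2$. Conditional independence therefore gives $\bar v=Ap$, $M=APA^\top$, and
$$M_\ell=AP\,\mathrm{diag}_i(w_{i,\ell})A^\top,\qquad M_0=AP\,\mathrm{diag}_i(\|w_i\|^2+s_i^2)A^\top.$$
The matrix $O=M^{-1/2}AP^{1/2}$ is orthogonal. The population versions of the whitened quantities are
$$N_\ell=O\,\mathrm{diag}_i(w_{i,\ell})O^\top,\qquad N_0=O\,\mathrm{diag}_i(\|w_i\|^2+s_i^2)O^\top,\qquad M^{-1/2}\bar v=O(\sqrt{p_i})_i.$$
So $\sum_{\ell\ge1}g_\ell N_\ell$ has the columns of $O$ as eigenvectors, with eigenvalues $\langle g,w_i\rangle$. The output formulas are exact at these population values.

By Gaussian anti-concentration and Markov's inequality, with probability at least $1-\delta/3$ all eigenvalue gaps are at least $\delta\Delta/(6k^2)$ and $\|g\|_1\le6d/\delta$.

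Let $\Pi$ denote quantities bounded by $C\cdot\mathrm{poly}(d,k,V,1/\sigma,1/p_{\min},1/\Delta,1/\delta)$. Each summand in the $d+3$ empirical moments has expected squared Frobenius norm at most $C(kV)^2$. So with probability at least $1-\delta/3$, all these moments have error at most $\Pi/\sqrt n$.

We have $M\succeq(p_{\min}\sigma^2/4)I$. On matrices $X\succeq aI$, the map $X\mapsto X^{-1/2}$ is Lipschitz in operator norm with constant $a^{-3/2}/2$. Thus, for $n\ge\Pi$, all whitened quantities have error at most $\Pi/\sqrt n$. By the Davis–Kahan theorem and the bound on the gaps, so do the $\hat o_i$, up to order and signs. The output formulas do not depend on the signs, so the outputs also have error at most $\Pi/\sqrt n$. Taking $n=\Pi/\varepsilon^2$ completes the proof. ∎

## D Proof of Corollary 1.1

**Part 1.** The upper bound follows from Theorem 1(a) and (1). For the lower bound, take $B=1$ in Theorem 2. The mixtures then have at most $2^{4t^2+O(t\log(2t))}$ components and separation at least $2^{-2t-O(\log(2t))}$.

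**Part 2.** The same construction, together with $t^*\ge1$, gives the lower bound. The upper bound $C\sqrt{\log k}$ follows from part 1.

For the other upper bound, take $t$ as in Theorem 3. By Lemmas 5.1 and 5.2, the number of components equals the rank of $\mathbb E[ZZ'^\top]$, so the law of a task determines it. If it is one, then $\mathbb E[yx]$ and $\mathbb E[y^2]$ determine $\theta$. Otherwise Theorem 3 determines $\theta$, on letting $\varepsilon$ and $\delta$ tend to zero.

**Part 3.** The upper bound is Theorem 1(b). For the lower bound, fix $B\ge3$ and take $t=\lfloor(1-2/B)\log_2(1/\Delta)\rfloor$ in Theorem 2. Eventually
$$R\sqrt{d_0}=2^{(1+1/B)t+O_B(\log t)}\le1/\Delta,\qquad R^{d_0}=2^{O_B(t^2)}\le k.$$
Hence $t^*(k,\Delta)>t$. Letting $B\to\infty$ proves the claim. ∎
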